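# Secure Binary Embeddings with Public Parameters: The Key Capacity of Unknown Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how long a secret key can be derived from a noisy signal in $\mathbb R^K$ whose distribution is unknown, except that every ball of radius $R$ has probability at most $e^{-k}$. The key must be statistically hidden by a public template. It must also be recoverable, with vanishing error probability, from any reading within distance $r$ that is chosen independently of the scheme's randomness. As $k\to\infty$ with $k/K\to\kappa<\infty$, the optimal key length is $(C+o(1))k$ nats, where**

$$C=\max\Big\{0,\;1-\frac1{2\kappa}\log\Big(1+\frac{r^2}{R^2}\,(1-e^{-2\kappa})\Big)\Big\}.$$

**For $\kappa=0$ this is read as $\max\{0,1-r^2/R^2\}$. Every smaller rate is attained, with exponentially small error and polynomially many real-arithmetic operations, by a universally quantized binary embedding whose projection matrix is public. No scheme attains a larger rate. For $n$-bit signals with $k=o(n)$, entropy radius $\delta n$ and noise radius $\tau n$, where $\delta,\tau<1/2$, the optimal rate is $\max\{0,1-2\tau(1-\tau)/\delta\}$. The results concern a single enrollment and use no computational assumption.**

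## I. Introduction

Biometric and physical authentication systems must recognize a signal that is never measured twice with the same value. They must also store something about that signal, and the stored record may be stolen. The designer rarely has an accurate statistical model of the signals, and the attacker may have a better one. This paper asks how much security can be guaranteed with no model and no stored secret.

Boufounos and Rane [1] proposed protecting signals by binary hashes, formed from random projections, dither and the periodic quantizer of [2]. The hashes of nearby signals are correlated, while those of a distant pair are nearly independent. Their method needs no signal model, but its security requires the projections and the dither to stay secret. In their protocol for an untrusted server, each user must therefore keep a key in addition to the biometric.

Removing that key leads to fuzzy commitments and fuzzy extractors [3], [4], which derive a key from the signal itself. An attacker can always try to guess a nearby signal, so every small ball must have small probability. Fuller, Reyzin and Smith [5] measure this by *fuzzy min-entropy* and ask whether it suffices. It does for a known distribution, by a construction that is not efficient in general. For unknown distributions they prove impossibility results in Hamming space, one of which allows decoding errors. Fuller and Peng [6] carry the impossibility of error-free extraction to Euclidean space.

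Positive results have needed further assumptions. The classical constructions [3], [4] require the entropy to exceed the redundancy of an error-correcting code for the whole signal. Others rely on strong obfuscation [7], on structure in the coordinates of the source [8], or on independent repetitions of a Gaussian or compound source [9], [10].

We make two contributions. (1) We show that, once an exponentially small decoding error is allowed, one efficient scheme works for *all* Euclidean sources with enough fuzzy min-entropy, and we find the optimal key rate exactly. Any fixed margin $R>r$ gives rate at least $1-r^2/R^2$, however large the dimension. If the entropy is linear in the dimension, the rate is positive even for $R=r$. (2) We apply this to binary signals with sublinear entropy and again find the exact rate. It is positive precisely when $\delta>2\tau(1-\tau)$, which is the Johnson bound. Thus the impossibility phenomenon of [5] has a sharp boundary, beyond which extraction is efficient. To our knowledge, neither capacity was known.

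Our scheme uses the embedding of [1], but publishes the projections and a noisy copy of the dither. The resulting bits are related to random Fourier features [11] and to the codes of [12]. Adding noise before key agreement goes back to [13]. The security proof follows the attacker's posterior one bit at a time, in the spirit of the I-MMSE relation [14] and stochastic localization [15]. It uses a change of measure familiar from Bayes risk bounds [16]. Our converses use randomly thinned sources, an idea from [5].

## II. Background: Fuzzy Extractors and Universal Quantization

Logarithms are natural, lengths are in nats, and distances between distributions are in total variation. A *$(k,R)$-source* is a probability measure $\mu$ on $\mathbb R^K$ with $\mu(B(\mathbf z,R))\le e^{-k}$ for every $\mathbf z\in\mathbb R^K$, where $B(\mathbf z,R)$ is the closed Euclidean ball. We assume no density, moments or independence.

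A *scheme* has a public random seed $\omega$, independent of the signal. A randomized encoder maps $(\mathbf x,\omega)$ to a finite string $P$, the *template*, and to a binary key $S$ with $e^\ell$ possible values. A decoder computes $\mathrm{Rep}(\mathbf y,P,\omega)$. All maps are Borel, and any decoder coins are included in $\omega$. The scheme has *error* $\varepsilon$ if two conditions hold.

- *Reliability:* For every fixed $\mathbf x,\mathbf y$ with $\|\mathbf x-\mathbf y\|\le r$, the decoder returns $S$ with probability at least $1-\varepsilon$.
- *Secrecy:* If $\mathbf X$ is drawn from any $(k,R)$-source, then $(\omega,P,S)$ is within $\varepsilon$ of $(\omega,P,S')$, where $S'$ is an independent uniform key.

The noise may thus depend arbitrarily on the signal, but not on the seed or the encoder's coins. We fix $r,R>0$, let $k\to\infty$ with $k/K\to\kappa\in[0,\infty)$, and rescale so that $R=1$. Put

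$$T=\frac{1-e^{-2\kappa}}{2\kappa},\qquad \Gamma=\frac{\log(1+2\kappa Tr^2)}{2\kappa},\qquad C=\max\{0,1-\Gamma\},\tag{1}$$

with $T=1$ and $\Gamma=r^2$ when $\kappa=0$.

The *hash* $\mathbf q\in\{\pm1\}^M$ of $\mathbf x$ has entries

$$q_j=\operatorname{sign}\cos(\langle\mathbf a_j,\mathbf x\rangle+w_j+e_j).$$

Up to scaling and relabeling, this is the quantizer of [1], [2]. The rows $\mathbf a_j\sim\mathcal N(0,\sigma^2\mathbf I)$ of $\mathbf A$ are public, and so are the phases $w_j$, which are uniform on $[0,2\pi)$. The phases $e_j$ have density $(1+\frac{\pi\beta}2\cos e)/2\pi$ on $[-\pi,\pi]$, where $0<\beta\le1/2$. The encoder draws them and then discards them. All these variables are independent.

Write $\phi_j(\mathbf x)=\cos(\langle\mathbf a_j,\mathbf x\rangle+w_j)$. Since $\int_{-\pi}^{\pi}\operatorname{sign}\cos(\theta+e)\cos e\,de=4\cos\theta$,

$$\Pr(q_j=q\mid\mathbf a_j,w_j,\mathbf x)=\tfrac12\big(1+\beta q\,\phi_j(\mathbf x)\big).\tag{2}$$

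We regard $\Phi(\mathbf x)=\sqrt2\cos(\langle\mathbf a,\mathbf x\rangle+w)$ as a vector in the Hilbert space $\mathcal H$ of square-integrable functions of one random pair $(\mathbf a,w)$. Then

$$\langle\Phi(\mathbf x),\Phi(\mathbf x')\rangle=e^{-\sigma^2\|\mathbf x-\mathbf x'\|^2/2}.\tag{3}$$

We use standard concentration inequalities, the estimate

$$|\log(1+z)-z+z^2/2|\le|z|^3\qquad(|z|\le1/2),\tag{4}$$

and the following results.

**Lemma 2.1** (Leftover hashing [4])**:** Suppose $V$ can be guessed from $W$ with probability at most $\gamma$. Let $f$ be drawn independently from a 2-universal family with $e^\ell$ outputs. Then $(f,W,f(V))$ is within $\frac12\sqrt{\gamma e^\ell}$ of $(f,W,S')$.

**Lemma 2.2** (Kirszbraun; see [17])**:** A Lipschitz map from a subset of a Hilbert space to $\mathbb R^K$ extends to the whole space with the same Lipschitz constant.

**Lemma 2.3** (Rogers [18])**:** For $K\ge9$ and $1<\rho<K$, a ball of radius $\rho$ in $\mathbb R^K$ is covered by $cK^{5/2}\rho^K$ unit balls, where $c$ is an absolute constant.

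Consequently, every $(k,1)$-source satisfies

$$\mu(B(\mathbf z,R_u))\le e^{-uk+o(k)},\qquad R_u=e^{\kappa(1-u)},\tag{5}$$

uniformly in $\mu$, $\mathbf z$ and $u\in[0,1]$. For $\kappa=0$, this follows from the definition of a source alone.

## III. Binary Embeddings with Public Parameters

We compare the attacker and the decoder with an observer who knows $\mathbf x$ exactly. We first show that the attacker has about $k$ more nats of uncertainty about the hash than this observer. We then show that an efficient decoder loses only about $\Gamma k$ nats. The difference becomes the key. Finally, we prove that no scheme does better.

Fix a small $\eta>0$ with $1/\eta$ an integer, and set

$$\sigma^2=\tfrac12\eta e^{-2\kappa},\quad\beta=\eta\sigma^2,\quad h=\tfrac14\beta^2\sigma^2,\quad m=\lfloor\eta Tk/h\rfloor,\quad M=m/\eta.$$

Then $M=\Theta(k)$, $Mh/k\to T$ and $M\beta^3\le4\eta k$. Constants in $O(\eta)$ and $O(\eta^2)$ depend only on $r$ and $\kappa$. Other implicit constants may also depend on $\eta$, and none depends on the source or the signals. We take $k$ large after fixing $\eta$.

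### A. Information-theoretic Security

We begin by showing that small balls in $\mathcal H$ pull back into Euclidean balls. For $\Psi\in\mathcal H$ and $u\in[0,1]$, define

$$E(\Psi,u)=\{\mathbf x:\|\Phi(\mathbf x)-\Psi\|^2\le(1-\eta)\sigma^2R_u^2\}.$$

For $\mathbf x,\mathbf x'$ in this set, $v=\frac12\|\Phi(\mathbf x)-\Phi(\mathbf x')\|^2$ is at most $2\sigma^2R_u^2\le\eta$. By (3),

$$\tfrac12\sigma^2\|\mathbf x-\mathbf x'\|^2=-\log(1-v)\le\frac v{1-\eta}.$$

So $\Phi^{-1}$ has Lipschitz constant at most $1/(\sigma\sqrt{1-\eta})$ on the image of $E(\Psi,u)$. Extend it by Lemma 2.2, and let $\mathbf z$ be its value at $\Psi$. Then $E(\Psi,u)\subseteq B(\mathbf z,R_u)$, and (5) gives

$$\mu(E(\Psi,u))\le e^{-uk+o(k)}.\tag{6}$$

Now draw $\mathbf X\sim\mu$ and reveal the triples $(\mathbf a_j,w_j,q_j)$ in order. Define

$$F_j(\mathbf x)=\prod_{i\le j}\big(1+\beta q_i\phi_i(\mathbf x)\big),\qquad L_j=\int F_j\,d\mu,\qquad I_j=\log\frac{F_j(\mathbf X)}{L_j}.$$

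By (2), $\Pr(\mathbf q\mid\mathbf A,\mathbf w)=2^{-M}L_M$. The posterior $\mu_j$ of $\mathbf X$ after $j$ triples has density $F_j/L_j$ with respect to $\mu$. Let $\Psi_j=\int\Phi\,d\mu_j$. We show in three steps that $I_M$ reaches nearly $k$.

*Step 1: information grows while the posterior mean is inaccurate.* Condition on $\mathbf X$, the first $j$ triples, and $(\mathbf a_{j+1},w_{j+1})$. Put $f=\int\phi_{j+1}\,d\mu_j$. Then

$$I_{j+1}-I_j=\log\frac{1+\beta q_{j+1}\phi_{j+1}(\mathbf X)}{1+\beta q_{j+1}f}.$$

Its conditional mean is the relative entropy between two signs with means $\beta\phi_{j+1}(\mathbf X)$ and $\beta f$. By Pinsker's inequality, this is at least $\beta^2(\phi_{j+1}(\mathbf X)-f)^2/2$.

Let $V_0=0$, and let $V_{j+1}-V_j$ be the mean of $I_{j+1}-I_j$ given only $\mathbf X$ and the first $j$ triples. Averaging over $(\mathbf a_{j+1},w_{j+1})$ gives

$$V_{j+1}-V_j\ge\tfrac14\beta^2\|\Phi(\mathbf X)-\Psi_j\|^2.\tag{7}$$

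The martingale $I_j-V_j$ has increments bounded by $2\log3$. By Azuma's inequality, with probability $1-e^{-\Omega(k)}$,

$$|I_j-V_j|\le\eta k\quad\text{for all }j\le M.\tag{8}$$

*Step 2: the posterior mean is inaccurate while the information is small.* Given the first $j$ triples, the set $E(\Psi_j,u)$ is fixed and $\mathbf X$ has law $\mu_j$. Where $I_j\le(u-\eta)k$, the density of $\mu_j$ is at most $e^{(u-\eta)k}$. Hence (6) gives

$$\Pr\big(\mathbf X\in E(\Psi_j,u),\ I_j\le(u-\eta)k\big)\le e^{-\eta k+o(k)}.$$

Take a union bound over $j\le M$ and $u\in\{\eta,2\eta,\dots,1\}$, and combine it with (7) and (8). With probability $1-e^{-\Omega(k)}$, for all $j<M$ and all such $u$,

$$V_j\le(u-2\eta)k\quad\Longrightarrow\quad V_{j+1}-V_j\ge(1-\eta)hR_u^2.\tag{9}$$

*Step 3: summing the increments.* Assume (8) and (9), and put $v_j=V_j/k$. This sequence is nondecreasing. We claim that $v_M\ge1-O(\eta)$, and we may suppose that $v_M<1-3\eta$.

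For each $j<M$, apply (9) with the grid point $u\in[v_j+2\eta,v_j+3\eta)$. The function $G(v)=\int_0^ve^{-2\kappa(1-u)}du$ is convex, so

$$G(v_{j+1})-G(v_j)\ge G'(v_j)(v_{j+1}-v_j)\ge(1-\eta)e^{-6\kappa\eta}\,h/k.$$

Summing gives $G(v_M)\ge T-O(\eta)=G(1)-O(\eta)$. Since $G'\ge e^{-2\kappa}$ on $[0,1]$, the claim follows. By (8), $I_M\ge(1-O(\eta))k$.

It remains to bound $L_M=F_M(\mathbf X)e^{-I_M}$. Given $\mathbf X$, the terms of $\log F_M(\mathbf X)$ are independent and bounded. By (2), (4) and $\mathbb E\phi_j^2=1/2$, each has mean at most $\beta^2/4+\beta^3$. Hoeffding's inequality gives $\log F_M(\mathbf X)\le M\beta^2/4+5\eta k$ with probability $1-e^{-\Omega(k)}$. We have proved the following.

**Theorem 3.1:** There is a number $\Lambda=M\beta^2/4-(1-O(\eta))k$ such that, for every $(k,1)$-source, with probability $1-e^{-\Omega(k)}$ over $(\mathbf A,\mathbf w,\mathbf q)$,

$$\Pr(\mathbf q\mid\mathbf A,\mathbf w)\le2^{-M}e^{\Lambda}.$$

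### B. Stable Recovery of the Hash

Consider one block of $m$ rows. Fix $0<\rho\le2r$ and signals $\mathbf x,\mathbf y$ at distance $d\le\rho$. Put

$$\gamma_d=e^{-\sigma^2d^2/2},\qquad\lambda=\lambda(\rho)=\beta^2/4-h\rho^2.$$

The phase $\theta_j=\langle\mathbf a_j,\mathbf y\rangle+w_j\bmod2\pi$ is uniform and independent of $\mathbf a_j$. Therefore $\mathbb E(q_j\mid\theta_j)=\beta\gamma_d\cos\theta_j$. The holder of $\mathbf y$ gives a candidate bit $q$ the score

$$\psi_j(q)=\log(1+\beta\gamma_\rho\,q\cos\theta_j).$$

By (4) and $\gamma_d\ge\gamma_\rho$, the true bit satisfies

$$\mathbb E\psi_j(q_j)\ge\tfrac12\beta^2\gamma_\rho\gamma_d-\tfrac14\beta^2\gamma_\rho^2-\beta^3\ge\lambda-\beta^3.\tag{10}$$

An independent uniform sign $q$ satisfies $\mathbb E_q\,e^{\psi_j(q)}=1$.

As in [3], we encode a message $s$ as $\mathbf c(s)\in\{\pm1\}^m$ and publish the entrywise product $\mathbf p=\mathbf q\odot\mathbf c(s)$. The code is concatenated [19]. Split the block into sub-blocks of constant length $n_0$, padding any remainder. Each sub-block gets an independent public codebook of $2^{b_0}$ independent uniform words, where $b_0=\lfloor n_0(\lambda-3\beta^3)/\log2\rfloor$. The inner decoder looks for a unique word with

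$$\sum_j\psi_j(p_jc_j)\ge n_0(\lambda-2\beta^3).$$

By (10) and Hoeffding's inequality, the true word fails with probability $e^{-\Omega(n_0)}$. By Markov's inequality and a union bound, some other word passes with probability at most $e^{-n_0\beta^3}$. For fixed $\mathbf x,\mathbf y,s$, errors in different sub-blocks are independent.

There are binary codes of rate at least $1-\beta$ that correct a constant fraction $\delta_0>0$ of errors, with polynomial-time construction, encoding and decoding [19], [20]. Use one as the outer code, placing $b_0$ of its bits in each sub-block. Choose $n_0$ so that the inner error probability is at most $\delta_0/2$. The outer decoder then fails with probability $e^{-\Omega(m)}$. For large $n_0$ and $m$, the overall rate is at least $\lambda-4\beta^3$. This proves the next lemma.

**Lemma 3.2:** There is a public random code with at least $m(\lambda(\rho)-4\beta^3)$ message nats and the following property. For every $s$ and every $\mathbf x,\mathbf y$ with $\|\mathbf x-\mathbf y\|\le\rho$, a polynomial-time decoder recovers $s$, and hence $\mathbf q$, from $\mathbf y$, $\mathbf p$ and the public parameters with probability $1-e^{-\Omega(k)}$.

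When $\kappa>0$, the recovered bits also improve the decoder's estimate of $\mathbf x$. Define

$$\mathbf g=-\beta\sum_{j\le m}q_j\sin\theta_j\,\mathbf a_j,\qquad\mathbf y'=\mathbf y+\frac{\rho^2}K\,\mathbf g.\tag{11}$$

Let $t=2hm$ and $\alpha=2\kappa\eta T\rho^2$, so that $t\rho^2/K\to\alpha$. Write $\mathbf x-\mathbf y=d\mathbf u$ with $\|\mathbf u\|=1$, and decompose $\mathbf a_j=\xi_j\mathbf u+\mathbf a_j^\perp$ orthogonally. The variables $\theta_j,\xi_j,\mathbf a_j^\perp,e_j$ are independent, and $q_j$ is a function of $\theta_j+d\xi_j+e_j$.

In the direction of $\mathbf u$,

$$\mathbb E(-q_j\xi_j\sin\theta_j)=\tfrac\beta2\,\mathbb E\big(\xi_j\sin(d\xi_j)\big)=\tfrac\beta2\sigma^2d\gamma_d.$$

These terms are independent and sub-Gaussian. So $|\langle\mathbf g,\mathbf u\rangle-t\gamma_dd|\le\eta^2k$ with probability $1-e^{-\Omega(k)}$. Both $\alpha$ and $1-\gamma_d$ are $O(\eta)$, and therefore

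$$|\langle\mathbf x-\mathbf y',\mathbf u\rangle|\le\rho(1-\alpha)+O(\eta^2).$$

Given all $(\theta_j,\xi_j,e_j)$, the orthogonal part $\mathbf g^\perp$ is a centered isotropic Gaussian in $K-1$ dimensions. Its variance per coordinate is $\beta^2\sigma^2\sum_j\sin^2\theta_j$, which has mean $t$. Since $m$ and $K$ are $\Theta(k)$, Hoeffding's inequality and the chi-square tail bound give $\|\mathbf g^\perp\|^2\le(1+\eta)tK$ with probability $1-e^{-\Omega(k)}$. This part contributes at most $\rho^2\alpha+O(\eta^2)$ to $\|\mathbf x-\mathbf y'\|^2$. The two contributions sum to at most $\rho^2(1-\alpha)+O(\eta^2)$, which gives the following.

**Lemma 3.3:** Let $\kappa>0$. There is a constant $c_1=c_1(r,\kappa)$ such that, whenever $\|\mathbf x-\mathbf y\|\le\rho\le2r$, with probability $1-e^{-\Omega(k)}$,

$$\|\mathbf x-\mathbf y'\|^2\le\rho^2-2\kappa\eta T\rho^4+c_1\eta^2.$$

### C. Key Extraction

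Divide the hash into $1/\eta$ blocks of length $m$, indexed from $0$. If $\kappa=0$, set every $\rho_i=r$. Otherwise set $\rho_0=r$ and

$$\rho_{i+1}^2=\rho_i^2-2\kappa\eta T\rho_i^4+c_1\eta^2.$$

Up to $O(\eta^2)$ per step, this is Euler's method for $z'=-2\kappa Tz^2$, with solution $z(v)=r^2/(1+2\kappa Tr^2v)$. Hence $\rho_i^2=z(i\eta)+O(\eta)$, and $0<\rho_i\le2r$ for small $\eta$. Since $T\int_0^1z(v)\,dv=\Gamma$, in both cases

$$\eta T\sum_{i<1/\eta}\rho_i^2=\Gamma+O(\eta).\tag{12}$$

**Inputs:** The encoder has $\mathbf x$ and the decoder has $\mathbf y$. The seed contains $\mathbf A$, $\mathbf w$, a 2-universal hash function $f$, and independent codes $\mathbf c_i$ from Lemma 3.2 for the radii $\rho_i$.

**Output:** An $M$-bit template $P$ and a key $S$.

**Protocol:**

1) The encoder computes $\mathbf q$ and draws independent uniform messages $s_i$. Write $\mathbf s$ for their concatenation and $\mathbf c(\mathbf s)$ for that of their codewords.
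2) It publishes $P=\mathbf q\odot\mathbf c(\mathbf s)$ and sets $S=f(\mathbf s)$.
3) The decoder recovers the blocks in order, using radius $\rho_i$ in block $i$. If $\kappa>0$, it replaces its current estimate by (11) after each block.
4) The decoder outputs $f(\mathbf s)$.

The estimate used in a block is independent of that block's randomness. Lemmas 3.2 and 3.3 therefore apply inductively, and decoding fails with probability $e^{-\Omega(k)}$. By (12), the total message length $B$ satisfies

$$B\ge M\beta^2/4-(\Gamma+O(\eta))k,\qquad\text{so}\qquad B-\Lambda\ge(1-\Gamma-O(\eta))k.$$

For secrecy, condition on $\mathbf A$, $\mathbf w$ and the codes. A pair $(\mathbf s,\mathbf p)$ has probability

$$e^{-B}\Pr\big(\mathbf q=\mathbf p\odot\mathbf c(\mathbf s)\mid\mathbf A,\mathbf w\big).$$

Outside the exceptional event of Theorem 3.1, this is at most $2^{-M}e^{\Lambda-B}$. On the exceptional event, replace $\mathbf s$ by a fresh uniform message and keep $P$. This changes the joint law by $e^{-\Omega(k)}$.

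Summing over the $2^M$ templates shows that the modified message can be guessed with probability at most $e^{\Lambda-B}+e^{-B}\le2e^{\Lambda-B}$. By Lemma 2.1, the secrecy error is $e^{-\Omega(k)}$ whenever $\ell\le B-\Lambda-\eta k$. Since $\eta$ can be arbitrarily small, we obtain the first half of the main result.

**Theorem 3.4:** For every $0<C'<C$ and all large $k$, there is a scheme with $\ell\ge C'k$, an $O(k)$-bit template, and error $e^{-\Omega(k)}$. It uses $O(kK)+\mathrm{poly}(k)$ operations, counting real arithmetic, elementary functions and scalar random samples at unit cost.

The proof for $\kappa=0$ uses nothing about $K$. Rates below $1-r^2/R^2$ are therefore attained in every dimension, with template length and error bounds independent of the dimension.

### D. Optimality

We now consider arbitrary schemes, with no bound on running time or template length. An encoder cannot tell a distribution from a random finite subset of it, and this limits the information in its output.

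Suppose a scheme has error $\varepsilon$. Let $\nu$ be a distribution such that the empirical measure of $N$ independent samples is an admissible source with probability at least $1-\varepsilon'$. For $\mathbf X\sim\nu$ and $U=(P,S)$, define

$$\imath(\mathbf x;u)=\log\frac{\Pr(U=u\mid\mathbf x,\omega)}{\Pr(U=u\mid\omega)},$$

with value $-\infty$ if the denominator vanishes. Then $\int e^{\imath(\mathbf x;u)}d\nu(\mathbf x)\le1$ for every $u$ and $\omega$.

Generate $\mathbf X$ by drawing $\mathbf X_1,\dots,\mathbf X_N$ from $\nu$ and choosing one uniformly. Even jointly with this list, $(\omega,P,S)$ is within $\varepsilon+\varepsilon'$ of $(\omega,P,S')$. Consider the test that accepts $(p,s)$ if some $j$ satisfies

$$\imath(\mathbf X_j;(p,s))>\log(Nk)\quad\text{and}\quad\mathrm{Rep}(\mathbf X_j,p,\omega)=s.$$

By reliability, it accepts $(P,S)$ with probability at least $\Pr(\imath(\mathbf X;U)>\log(Nk))-\varepsilon$.

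On $(P,S')$, the chosen sample passes the second condition with probability at most $e^{-\ell}$. Every other sample is independent of $(\omega,P,S')$. By Markov's inequality, it passes the first condition with probability at most $1/(Nk)$. Comparing the acceptance probabilities proves the following lemma, which holds equally in Hamming space.

**Lemma 3.5:** Under $\mathbf X\sim\nu$, the triple $(\omega,P,S)$ is within $\varepsilon+\varepsilon'$ of $(\omega,P,S')$, and

$$\Pr\big(\imath(\mathbf X;U)>\log(Nk)\big)\le2\varepsilon+\varepsilon'+e^{-\ell}+1/k.$$

Now let $\kappa>0$, and take schemes with $\varepsilon\to0$. After passing to a subsequence and shortening the keys if necessary, suppose $\ell/k\to\bar\ell\in(0,\infty)$. We show that $\bar\ell\le C$.

*The source.* Fix $D>e^\kappa$. Let $\nu$ be uniform on $B(0,D)$, and let $N=\lfloor D^K\rfloor$. Every unit ball has $\nu$-mass at most $1/N$.

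Suppose a unit ball contains $K^3$ of the samples. Then so does the unit ball concentric with their smallest enclosing ball, whose center is determined by at most $K+1$ of them. A union bound over these determining samples bounds the probability of this event by

$$N^{K+1}/(K^3-K-1)!=o(1).$$

Since $K^3/N\le e^{-k}$ for large $k$, Lemma 3.5 applies with $\varepsilon'=o(1)$.

*The second reading.* Fix $0<r_0<\min\{r,e^\kappa\}$ and put $b=1-r_0^2/D^2$. Let

$$\mathbf Y=b\mathbf X+\mathbf Z,\qquad\mathbf Z\sim\mathcal N\big(0,(br_0^2/K)\mathbf I\big),$$

with $\mathbf Z$ independent of everything else. In probability,

$$\|\mathbf X-\mathbf Y\|^2\to(1-b)^2D^2+br_0^2=r_0^2,\qquad\|\mathbf Y\|^2\to b^2D^2+br_0^2=bD^2.$$

Fix $D'>\sqrt b\,D$, and define the decoding regions

$$\mathcal G_{p,s}=\{\mathbf y\in B(0,D'):\mathrm{Rep}(\mathbf y,p,\omega)=s\}.$$

For fixed $\omega$ and $p$ they are disjoint. At most a fraction $1/k$ of them therefore have volume greater than that of a ball of radius

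$$r_2=D'(ke^{-\ell})^{1/K}\to D'e^{-\kappa\bar\ell}.$$

By reliability and both parts of Lemma 3.5, with probability $1-o(1)$,

$$\mathbf Y\in\mathcal G_U,\qquad\operatorname{vol}\mathcal G_U\le\operatorname{vol}B(0,r_2),\qquad\imath(\mathbf X;U)\le\log(Nk).$$

Fix $(\omega,u)$ for which these three events together have conditional probability at least $1/2$.

*The volume comparison.* Let $f_0$ be the conditional density of $\mathbf X$, set to zero where the third event fails. Then $\int f_0\le1$ and

$$f_0\le\frac{Nk}{\operatorname{vol}B(0,D)}\le\frac1{\operatorname{vol}B(0,r_1)},\qquad r_1=k^{-1/K}\to1.$$

Writing $\varphi$ for the density of $\mathbf Z$, we have

$$\tfrac12\le\iint f_0(\mathbf x)\,\varphi(\mathbf y-b\mathbf x)\,\mathbf 1_{\mathcal G_u}(\mathbf y)\,d\mathbf x\,d\mathbf y.$$

Riesz's inequality [21, Thm. 3.7] states that $\iint f_1(\mathbf x)f_2(\mathbf y-\mathbf x)f_3(\mathbf y)$ does not decrease when three nonnegative integrable functions are replaced by their symmetric decreasing rearrangements. After rescaling $\mathbf x$, it lets us rearrange $f_0$ and replace $\mathcal G_u$ by $B(0,r_2)$.

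The function $\mathbf x\mapsto\Pr(\|b\mathbf x+\mathbf Z\|\le r_2)$ is radially nonincreasing. Under the two constraints on $f_0$, its integral is largest for the uniform density on $B(0,r_1)$. For $\mathbf V$ uniform on that ball and independent of $\mathbf Z$, it follows that

$$\Pr(\|b\mathbf V+\mathbf Z\|\le r_2)\ge\tfrac12.$$

But $\|b\mathbf V+\mathbf Z\|^2\to b^2+br_0^2$ in probability. Hence $D'^2e^{-2\kappa\bar\ell}\ge b^2+br_0^2$. Letting $D'\downarrow\sqrt b\,D$ and then $D\downarrow e^\kappa$ gives

$$\bar\ell\le1-\frac1{2\kappa}\log\big(1+r_0^2(1-e^{-2\kappa})\big).$$

As $r_0\uparrow\min\{r,e^\kappa\}$, the right side tends to $C$.

Finally, let $\kappa=0$. For any $\kappa'>0$, restrict the scheme to a subspace of dimension $\lceil k/\kappa'\rceil$. A $(k,1)$-source in the subspace is also one in $\mathbb R^K$. Apply the bound for $\kappa'$ and let $\kappa'\downarrow0$. This completes the main result.

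**Theorem 3.6:** Every sequence of schemes whose error tends to zero has $\limsup\ell/k\le C$. Together with Theorem 3.4, this shows that the optimal key rate is exactly $C$.

## IV. Applications

We treat two further settings: binary signals, which are the subject of the impossibility results for fuzzy extractors in [5], and the untrusted server of [1].

### A. Keys from Binary Signals

Fix $0<\delta,\tau<1/2$, and let $k\to\infty$ with $k=o(n)$. A source on $\{0,1\}^n$ is now admissible if every Hamming ball of radius $\delta n$, centered in the cube, has mass at most $e^{-k}$. Reliability is required at Hamming distance $d_H(\mathbf x,\mathbf y)\le\tau n$.

*Achievability.* Suppose a Euclidean ball of squared radius $R^2=(1-\eta)\delta n/2$ has mass $p>0$. Draw $\mathbf X,\mathbf X'$ independently from the source conditioned on this ball. Then

$$\mathbb E\,d_H(\mathbf X,\mathbf X')=\mathbb E\|\mathbf X-\mathbf X'\|^2\le(1-\eta)\delta n.$$

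So $\eta\le\Pr(d_H(\mathbf X,\mathbf X')\le\delta n)\le e^{-k}/p$. The source is therefore a Euclidean $(k-\log(1/\eta),R)$-source.

The decoder replaces each $y_i$ by $\tilde y_i=\tau+(1-2\tau)y_i$. If $d=d_H(\mathbf x,\mathbf y)\le\tau n$, then

$$\|\mathbf x-\tilde{\mathbf y}\|^2=d(1-\tau)^2+(n-d)\tau^2\le\tau(1-\tau)n.$$

Theorem 3.4 now gives every rate below $1-2\tau(1-\tau)/\delta$.

*Converse.* We use thinned subcubes and a comparison with an erasure channel. These ideas appear in the zero-rate result of [5], which builds on [22]. We may assume that $\ell=\Theta(k)$. Fix $0<\tau_0<\tau$ and $2\delta<2\delta'<a'<a<1$.

First reduce the length to $n'=\lceil c_2k\rceil$, for a large constant $c_2$. Embed $\{0,1\}^{n'}$ by repeating each coordinate $\lfloor n/n'\rfloor$ times and padding with zeros. Reliability then holds up to distance $\tau n'$.

A ball of radius $\delta n$ pulls back into an $\ell_1$ ball of radius $(\delta+o(1))n'$, centered in $[0,1]^{n'}$. Round the coordinates of its center independently and without bias. Each binary point of this ball is within $\delta'n'$ of the rounded center with probability at least $1/2$. Hence a source on the small cube is admissible if its balls of radius $\delta'n'$ have mass at most $e^{-k}/2$.

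Let $\mathbf X$ be uniform on the small cube. Let $\mathbf Z_a$ be obtained by erasing each coordinate independently with probability $a$. With probability $1-o(1)$, at least $a'n'$ coordinates are erased. Given such a $\mathbf Z_a$, each ball of radius $\delta'n'$ has conditional mass at most

$$e^{-2(a'/2-\delta')^2n'}\le e^{-2k},$$

provided $c_2$ is large. Among $N=\lceil k^3e^k\rceil$ samples from this conditional law, some such ball contains at least $k^2$ with probability at most $2^{n'}/\lceil k^2\rceil!=o(1)$.

Lemma 3.5 thus applies conditionally on $\mathbf Z_a$. The information density never exceeds $n'\log2=O(k)$, so its exceptional event contributes at most $o(k)$ to the mean. Conditioning all entropies on $\omega$, we obtain

$$g(a):=I(U;\mathbf X\mid\mathbf Z_a)\le k+o(k),\qquad H(S\mid P,\mathbf Z_a)\ge\ell-o(k).\tag{13}$$

Let $\mathbf Y$ be obtained from $\mathbf X$ by independent flips with probability $\tau_0$, and put $a_0=4\tau_0(1-\tau_0)$. The erasure channel with parameter $a_0$ is less noisy than this symmetric channel, and that ordering passes to products [23], [24]. Explicitly, $I(W;\mathbf Z_{a_0})\ge I(W;\mathbf Y)$ for every joint law of $(W,\mathbf X)$ that is independent of the channel noise. Applying this conditionally on $P$, and using Fano's inequality, gives

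$$H(S\mid P,\mathbf X)\le H(S\mid P,\mathbf Z_{a_0})\le H(S\mid P,\mathbf Y)=o(k).\tag{14}$$

If $a_0\ge a$, then (13), (14) and data processing force $\ell=o(k)$. Otherwise they give

$$\begin{aligned}\ell-o(k)&\le I(S;\mathbf X\mid P,\mathbf Z_a)=g(a)-I(P;\mathbf X\mid\mathbf Z_a)\\&\le g(a)-I(P;\mathbf X\mid\mathbf Z_{a_0})\le g(a)-g(a_0)+o(k).\end{aligned}$$

If $J$ is the random set of unerased coordinates, then

$$g(a)=an'\log2-H(\mathbf X\mid U)+\mathbb E_J\,H(\mathbf X_J\mid U).$$

The second derivative of the last term in $a$ is a sum of expected mixed second differences. These are nonpositive because entropy is submodular. So $g$ is concave with $g(0)=0$, and $g(a_0)\ge(a_0/a)g(a)$. It follows that $\ell\le(1-a_0/a)k+o(k)$. Letting $a\downarrow2\delta$ and $\tau_0\uparrow\tau$ proves the next theorem.

**Theorem 4.1:** For binary signals with $0<\delta,\tau<1/2$, $k\to\infty$ and $k=o(n)$, the optimal rate $\ell/k$ under vanishing error is

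$$\max\Big\{0,\;1-\frac{2\tau(1-\tau)}\delta\Big\}.$$

Every smaller positive rate is attained with error $e^{-\Omega(k)}$ and the operation count of Theorem 3.4, with $K=n$.

### B. Authentication with an Untrusted Server

Secrecy of the key does not prevent a template from revealing which source it came from. If slower decoding is acceptable, the whole record can be made nearly uniform. Let $r<R=1$, and use the parameters for $\kappa=0$ in any dimension. Put $\lambda=\lambda(r)$.

**Inputs:** The user has $\mathbf x$ at enrollment and $\mathbf y$ at authentication. The seed contains $\mathbf A$, $\mathbf w$ and independent 2-universal functions $f_1,f_2$. Their output lengths are $M\log2-M(\lambda-3\beta^3)$, rounded up to whole bits, and $\ell$.

**Output:** The server stores $(P,S)$, and the user can reproduce $S$ without storing a secret.

**Protocol:**

1) At enrollment, the user privately gives the server $P=f_1(\mathbf q)$ and $S=f_2(\mathbf q)$.
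2) At authentication, the server sends $P$.
3) The user searches for $\mathbf q'$ with $f_1(\mathbf q')=P$ and $\sum_{j\le M}\psi_j(q_j')\ge M(\lambda-2\beta^3)$, and uses $f_2(\mathbf q')$ as the authentication key.

By (10), the true hash passes the score test with probability $1-e^{-\Omega(k)}$. By Markov's inequality, at most $2^Me^{-M(\lambda-2\beta^3)}$ strings pass it. An incorrect one matches $P$ with probability at most $e^{-M\beta^3}$.

The combined length of $(P,S)$ is at most

$$M\log2-M\beta^2/4+(r^2+O(\eta))k+\ell.$$

On the exceptional event of Theorem 3.1, replace $\mathbf q$ by a fresh uniform string. The result can be guessed from $(\mathbf A,\mathbf w)$ with probability at most $2^{1-M}e^\Lambda$. Lemma 2.1, applied to the 2-universal pair $(f_1,f_2)$, gives the following.

**Theorem 4.2:** For $r<R$, in every dimension and at every fixed rate below $1-r^2/R^2$, this protocol has error $e^{-\Omega(k)}$ and uses $O(kK)+e^{O(k)}$ operations. For every $(k,R)$-source, $(\omega,P,S)$ is within $e^{-\Omega(k)}$ of $\omega$ together with an independent uniform string.

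## V. Conclusions

A universally quantized embedding can protect a key even when its projections are public. It suffices to add noise to the dither and to assume that small balls have small probability. The resulting scheme needs no model of the source, and it approaches the optimal key rate for every finite ratio of entropy to dimension. For binary signals with sublinear entropy, it is again optimal and succeeds exactly up to the Johnson bound.

The guarantees cover one enrollment per signal and noise chosen independently of the scheme's randomness. The constant in the template length is large and has not been optimized. We have not treated repeated enrollment or determined the binary capacity at linear entropy.
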